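\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Method of Ellipcenters is accelerated in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Method of Ellipcenters (ME) minimizes a strongly convex quadratic of two variables in one iteration, whatever its condition number $\kappa$. We ask how much of this survives when the function of two variables is not quadratic. The answer is Nesterov's exponent. On every smooth strongly convex function on the plane, ME halves the optimality gap within $O(\sqrt\kappa\log^2\kappa)$ iterations, although it has no momentum, memory or parameters. The previous guarantee was $O(\kappa^2)$. A spiral around a triangle shows that order $\sqrt\kappa$ iterations can be necessary, so the bound is sharp up to the logarithmic factor. When the Hessian is Lipschitz, we also prove that the convergence is eventually quadratic.
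\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{pb}
x^*=\mathrm{argmin}\,\{f(x):x\in\R^2\},
\end{equation}
where the plane carries its Euclidean inner product and $f$ lies in the following class.

\begin{definition}
For $0<\mu\le L$, we write $f\in\mathcal F_{\mu,L}$ if $f-\frac\mu2\|\cdot\|^2$ is convex and $f$ has an $L$-Lipschitz gradient. The condition number is $\kappa=L/\mu$.
\end{definition}

Behling, Corr\^ea Aquines, Ferreira Zanatta and Guigues introduced the Method of Ellipcenters (ME) for quadratics in \cite{ME1} and extended it to strongly convex functions in \cite{ME2}. From $x^k$, the method follows $-\nabla f(x^k)$ until it meets the same level set again, at a point $y^k$. The centers of the ellipses that touch the level set at $x^k$ and $y^k$ form a half-line, and $x^{k+1}$ is the best point of that half-line.

A main motivation for ME is that it coincides with Newton's method on quadratics of two variables. For other objectives, the best rate we know for it, in the plane or elsewhere, is the factor $1-\kappa^{-2}$ of \cite{ME2}. Bello-Cruz \cite{BC} obtains $1-\Theta(1/\kappa)$, together with local rates, for a different method that minimizes $f$ over the whole plane spanned by the two gradients. In dimension two, that subproblem is \eqref{pb} itself. The rates in \cite{BGO}, which adds relaxation and momentum, concern quadratics and also have the form $1-\Theta(1/\kappa)$.

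This leaves a basic question. \emph{In the plane, how much ill-conditioning do the ellipses remove when the level curves are not ellipses?} We prove that the worst-case number $N(\kappa)$ of iterations needed to halve $f-f(x^*)$ satisfies
\[
C^{-1}\sqrt\kappa\ \le\ N(\kappa)\ \le\ C\sqrt\kappa\,\log^2(2\kappa)
\]
for an absolute constant $C$. Thus ME does feel the conditioning, and it does so with the exponent of Nesterov's method \cite{Nes}. Steepest descent with exact line search needs order $\kappa$ iterations already on planar quadratics \cite{dKGT}. Our result describes ME as it stands. It is not a claim of oracle optimality, since cutting-plane methods, which keep past information, are faster in fixed dimension.

The proof is geometric. Several slow iterations in a row can only occur at an acute corner of a sublevel set. The perimeter of the sublevel set is a concave function of the level, so it is nearly affine on most short intervals of levels. On such an interval the corner moves with nearly constant velocity, and ME performs a bisection on the directions of its tangents. We show that this bisection cannot last more than $O(\log^2\kappa)$ iterations.

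Some ingredients come from earlier work. Perimeters of nested convex sets were used to control descent curves by Manselli and Pucci \cite{MP}. Minkowski interpolation between sublevel sets goes back to de Finetti and Fenchel; see \cite{BP}. Our lower bound uses the interpolation theorem of \cite{THG}, and its rotational symmetry is in the spirit of the cycles and spirals found for the heavy-ball method in \cite{GTD,Her}.

Section \ref{sec:algo} recalls the algorithm, and Section \ref{sec:prop} describes its slow iterations. Section \ref{sec:conv} proves the accelerated rate and the local quadratic convergence. Section \ref{sec:ex} gives the lower bound, and Section \ref{sec:conc} concludes.

\section{Algorithm}\label{sec:algo}

The following is the method of \cite[Section 2]{ME2}. Both one-dimensional searches are exact.

\noindent\rule[0.5ex]{\columnwidth}{1pt}
Method of Ellipcenters.\\
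\noindent\rule[0.5ex]{\columnwidth}{1pt}
\textbf{Inputs:} $x^1\in\R^2$, $k=1$.

\smallskip\noindent\textbf{Step 1.} Set $g^k=\nabla f(x^k)$. Stop if $g^k=0$.

\smallskip\noindent\textbf{Step 2.} Find $y^k=x^k-t_kg^k$ with $t_k>0$ and $f(y^k)=f(x^k)$. Set $h^k=\nabla f(y^k)$ and $z^k=(x^k+y^k)/2$.

\smallskip\noindent\textbf{Step 3.} If $g^k$ and $h^k$ are linearly dependent, set $x^{k+1}=z^k$. Otherwise let $\theta_k$ be the angle between $g^k$ and $-h^k$, set
\[
n^k=\frac{g^k}{\|g^k\|},\quad w^k=-h^k+\ip{h^k}{n^k}n^k,\quad e^k=\frac{w^k}{\|w^k\|},\quad d^k=e^k-\frac{\tan\theta_k}{2}\,n^k,
\]
and let $x^{k+1}$ minimize $f$ on $\{z^k+vd^k:v\ge0\}$. In both cases, increase $k$ by one and return to Step 1.\\
\noindent\rule[0.5ex]{\columnwidth}{1pt}

It is shown in \cite{ME2} that $t_k$ exists and is unique, that $t_k\ge2/L$, and that $\ip{g^k}{h^k}<0$, so that $\theta_k<\pi/2$. If the method stops, we set all later iterates equal to $x^*$.

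\section{Properties of the algorithm}\label{sec:prop}

ME commutes with translations and dilations of the variable and with increasing affine changes of $f$. Until the end of Section \ref{sec:global} we therefore assume
\begin{equation}\label{norm}
\mu=1,\qquad L=\kappa,\qquad x^*=0,\qquad f(0)=0,\qquad f(x^1)=1.
\end{equation}
We write $c_k=f(x^k)$, $\delta_k=c_k-c_{k+1}$ and $K_c=\{f\le c\}$. Points of $K_c$ have norm at most $\sqrt{2c}$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line.

\begin{lemma}\label{lem:step}
We have $\|g^k\|^2+\|h^k\|^2\le8\kappa\delta_k$, $\|y^k-x^k\|^2\le8\delta_k$ and $\|x^{k+1}-x^k\|^2\le4\delta_k$. If $c_k\ge1/2$, then $\delta_k\ge1/(8\kappa)$.
\end{lemma}
\begin{proof}
Average the standard inequality
\[
f(x)\ge f(z^k)+\ip{\nabla f(z^k)}{x-z^k}+\tfrac1{2\kappa}\|\nabla f(x)-\nabla f(z^k)\|^2
\]
over $x\in\{x^k,y^k\}$. This gives $\delta_k\ge c_k-f(z^k)\ge\|g^k-h^k\|^2/(8\kappa)$, and the first claim follows from $\ip{g^k}{h^k}<0$. Strong convexity gives $c_k-f(z^k)\ge\frac12\|x^k-z^k\|^2$ and $f(z^k)-c_{k+1}\ge\frac12\|z^k-x^{k+1}\|^2$, which imply the next two claims. The last one follows from $\|g^k\|^2\ge2c_k$.
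\end{proof}

When $g^k$ and $h^k$ are independent, the tangents to the level curve at $x^k$ and $y^k$ meet at a point $p^k$. Then
\[
K_{c_k}\subset p^k+I_k,\qquad I_k=\{u:\ip{g^k}{u}\le0,\ \ip{h^k}{u}\le0\}.
\]
The cone $I_k$ is generated by $x^k-p^k$ and $y^k-p^k$. Its opening is $\theta_k<\pi/2$, so any two of its nonzero vectors have a positive inner product. The triangle $p^kx^ky^k$ has a right angle at $x^k$. In accordance with a classical property of conics, the half-line of centers extends a median of this triangle.

\begin{lemma}\label{lem:median}
If $g^k$ and $h^k$ are independent, then $x^{k+1}=p^k+\zeta_k(z^k-p^k)$ with $\zeta_k\ge1$. Moreover $\ip{g^{k+1}}{z^k-p^k}\ge0$, with equality if $\zeta_k>1$.
\end{lemma}
\begin{proof}
Let $\lambda=\|x^k-y^k\|$. From $-h^k/\|h^k\|=\cos\theta_k\,n^k+\sin\theta_k\,e^k$ we get $p^k=x^k-\lambda\cot\theta_k\,e^k$. Hence $z^k-p^k=\lambda\cot\theta_k\,d^k$. The rest is the optimality condition of the search in Step 3.
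\end{proof}

\subsection{Slow iterations occur at a corner}

\begin{proposition}[Corner]\label{prop:corner}
Suppose that $c_{k+3}\ge1/2$ and $\beta:=c_k-c_{k+3}\le1/(60\sqrt\kappa)$. Then $g^k$ and $h^k$ are independent, every point of the segment $[g^k,h^k]$ has norm at least $1/6$, and $p^k$, $y^k$, $x^{k+1}$ lie within $C\beta$ of $x^k$.
\end{proposition}
\begin{proof}
Let $X\in\{x^k,y^k,x^{k+1},y^{k+1}\}$. Lemma \ref{lem:step} gives $\|X-x^k\|\le5\sqrt\beta$ and $\|\nabla f(X)\|\le\sqrt{8\kappa\beta}$. Since $\ip{\nabla f(X)}{X}\ge f(X)\ge1/2$, we obtain
\begin{equation}\label{common}
\ip{\nabla f(X)}{x^k}\ge\tfrac12-15\sqrt\kappa\,\beta\ge\tfrac14 .
\end{equation}
As $\|x^k\|\le\sqrt2$, the segments $[g^k,h^k]$ and $[g^{k+1},h^{k+1}]$ are at distance at least $1/6$ from $0$. Both pairs are therefore independent, because each has a negative inner product. Also $-x^k\in I_k\cap I_{k+1}$.

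By Lemma \ref{lem:median}, $\ip{g^{k+1}}{z^k-x^{k+1}}=0$. Convexity then shows that the opposite numbers $\ip{g^{k+1}}{x^k-z^k}$ and $\ip{g^{k+1}}{y^k-z^k}$ are both at most $\delta_k$. Using Lemma \ref{lem:median} again,
\[
\ip{g^{k+1}}{x^k-p^k}\ge-\delta_k,\qquad \ip{g^{k+1}}{y^k-p^k}\ge-\delta_k .
\]
Write $-x^k=\alpha(x^k-p^k)+\alpha'(y^k-p^k)$ with $\alpha,\alpha'\ge0$. The inner product with $g^{k+1}$ gives $(\alpha+\alpha')\delta_k\ge1/4$, by \eqref{common}. The inner product with $x^k-p^k$ gives $(\alpha+\alpha')\|x^k-p^k\|\le\sqrt2$, by the right angle. Hence $\|x^k-p^k\|\le6\delta_k$. The same argument one index later gives $\|x^{k+1}-p^{k+1}\|\le6\delta_{k+1}$.

The points $\frac{c_{k+1}}{c_k}x^k$ and $\frac{c_{k+1}}{c_k}y^k$ belong to $K_{c_{k+1}}$ and lie within $3\delta_k$ of $x^k$ and $y^k$. Consequently, the vectors $x^k-x^{k+1}$, $y^k-x^{k+1}$ and $p^k-x^{k+1}$ lie within $C\beta$ of $I_{k+1}$. Since this cone is acute, any $u$ such that both $u$ and $-u$ lie within $r$ of it satisfies $\|u\|\le3r$.

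If $\zeta_k=1$, we apply this to $u=x^k-z^k$. If $\zeta_k>1$, we take $u=x^{k+1}-p^k\in I_k$. This vector is orthogonal to $g^{k+1}$, so $u$ or $-u$ belongs to $I_{k+1}$. It must be $u$, because $\ip{u}{-x^k}>0$ and $-x^k\in I_{k+1}$. In both cases $\|u\|\le C\beta$. So $z^k$, $x^{k+1}$ and $y^k=2z^k-x^k$ lie within $C\beta$ of $x^k$.
\end{proof}

\subsection{The velocity of the corner}

Let $\sigma(\nu,c)=\max_{x\in K_c}\ip{\nu}{x}$, and let $P(c)=\int_{\|\nu\|=1}\sigma(\nu,c)\,d\nu$ be the perimeter of $K_c$. Convexity of $f$ gives $(1-\alpha)K_c+\alpha K_{c'}\subset K_{(1-\alpha)c+\alpha c'}$ for $0\le\alpha\le1$. Thus $\sigma(\nu,\cdot)$ and $P$ are concave and nondecreasing. The nonnegative measure $m=-P''$ on $(1/4,\infty)$ has total mass at most $4P(1/4)\le18$, and
\begin{equation}\label{second}
2P(c)-P(c-r)-P(c+r)\le r\,m\big((c-r,c+r)\big)\qquad(0<r\le c-1/4).
\end{equation}

We fix a sufficiently small absolute constant $\eps>0$. Until the proof of Theorem \ref{thm:main}, the constants $C$ do not depend on $\eps$.

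\begin{definition}
Let $J\subset[1/2,1]$ be an interval of length $\delta$, and let $J^r$ be its open $r$-neighborhood. Set $G=\sqrt{8\kappa\delta}$ and $T=G\delta/\eps$. We call $J$ \emph{good} if
\begin{equation}\label{good}
\frac1{8\kappa}\le\delta\le\frac{\eps}{\sqrt\kappa},\qquad G\,m(J^T)\le\eps,\qquad\kappa\delta\,m(J^{2\delta})\le\eps .
\end{equation}
\end{definition}

The first condition gives $1\le G\le\kappa/8$, $\delta\le\eps T$ and $T\le\sqrt{8\eps}\le1/4$.

From now through Proposition \ref{prop:count}, we fix a good $J$ and put $\K=\{k:c_k,c_{k+3}\in J\}$. This is a set of consecutive integers, and it omits at most three of the indices with $c_k\in J$. We assume that it is nonempty, call its first element $j$, and set $\bar c=c_j$. The points $x^k,y^k$ with $k\in\K$ will be called \emph{contact points}. Their gradients have norm at most $G$, by Lemma \ref{lem:step}. They all lie within $C\delta$ of $p^j$, by Proposition \ref{prop:corner} and the bound $\sum_{k\in\K}(c_k-c_{k+3})\le3\delta$.

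\begin{proposition}[Velocity]\label{prop:vel}
There are $q,V\in\R^2$ such that $f(q\pm TV)\le\bar c\mp T$ and $q$ lies within $C\eps T/G$ of $p^j$ and of every contact point. For every contact point $X$,
\begin{equation}\label{vel}
\ip{\nabla f(X)}{V}=-1+O(\eps).
\end{equation}
\end{proposition}
\begin{proof}
The set $K'=\frac12(K_{\bar c-T}+K_{\bar c+T})$ is contained in $K_{\bar c}\subset p^j+I_j$. Let $q$ be its point nearest to $p^j$, and let $r=\|q-p^j\|$. Take a unit vector $\nu$ such that $-\nu$ makes an angle at most $\pi/8$ with the bisector of $I_j$. Then
\[
\max_{x\in K'}\ip{\nu}{x}\le\ip{\nu}{p^j}-r\cos\tfrac{3\pi}8,\qquad\sigma(\nu,\bar c)\ge\ip{\nu}{x^j}\ge\ip{\nu}{p^j}-C\delta .
\]
The support function of $K_{\bar c}$ dominates that of $K'$ in every direction. Integrating their difference and using \eqref{second} and \eqref{good}, we get $r\le C(\delta+T\,m(J^T))\le C\eps T/G$. This proves the distance bounds.

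By the definition of $K'$, there is $V$ with $q\pm TV\in K_{\bar c\mp T}$. Convexity gives $\ip{\nabla f(X)}{q\pm TV-X}\le\delta\mp T$. Dividing these two inequalities by $T$ yields \eqref{vel}.
\end{proof}

Choose orthonormal coordinates in which $V=(\|V\|,0)$. Let $s(x)$ be the first coordinate of $x$, and put $\nu(t)=(-1,t)$. By \eqref{vel}, the gradient at a contact point has the form $\gamma\nu(t)$ with $\gamma\|V\|=1+O(\eps)$. Since $\ip{g^k}{h^k}<0$, for $k\in\K$ the vectors $g^k$ and $h^k$ are positive multiples of
\[
\nu(\varsigma_ka_k)\quad\text{and}\quad\nu(-\varsigma_kb_k),\qquad\text{where }\varsigma_k=\pm1,\quad a_k,b_k>0,\quad a_kb_k>1 .
\]
The segment $[g^k,h^k]$ crosses the first axis at a point of norm $(1+O(\eps))/\|V\|$, and this norm is at least $1/6$. Together with $\|\gamma\nu(t)\|\le G$, this gives
\begin{equation}\label{range}
\gamma\ge1/8,\qquad\|V\|\ge1/(2G),\qquad1/\kappa\le a_k,b_k\le\kappa .
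\end{equation}
We set $\omega_k=1-1/(a_kb_k)\in(0,1)$.

\begin{lemma}[Bisection]\label{lem:bis}
Let $k,k+1\in\K$. If $\varsigma_{k+1}=\varsigma_k$, then $a_{k+1}\ge2a_k$. Otherwise $a_{k+1}\ge(1+\omega_k)b_k$.
\end{lemma}
\begin{proof}
Drop the index $k$ and assume $\varsigma=1$, by symmetry. Then $x-p=A(1,1/a)$ and $y-p=B(1,-1/b)$, where $A=s(x-p)$ and $B=s(y-p)$ are positive. The right angle at $x$ means that $A(1+a^{-2})=\omega B$. Since $ab>1$, it follows that
\begin{equation}\label{AB}
A\le\omega B\le A\Big(1+\frac ba\Big)\le\frac{\omega B}{1-\omega}.
\end{equation}
These inequalities hold for every $k\in\K$. With $t=\varsigma_{k+1}a_{k+1}$, Lemma \ref{lem:median} reads $t(A/a-B/b)\ge A+B$. If $t>0$, then $tA/a\ge2A$. If $t<0$, then $|t|B/b\ge B+A(1+|t|/a)$. This gives first $|t|\ge b$, and then $|t|\ge(1+\omega)b$ by \eqref{AB}.
\end{proof}

\subsection{An affine model of the level curves}

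Lemma \ref{lem:bis} gives no control of $b_k$, so the bisection could be reset at any iteration. To limit the resets, we compare the sublevel sets with a family that depends affinely on the level. For $c=(1-\alpha)(\bar c-2\delta)+\alpha(\bar c+2\delta)$ with $0\le\alpha\le1$, put
\[
\tilde K_c=(1-\alpha)K_{\bar c-2\delta}+\alpha K_{\bar c+2\delta}\subset K_c .
\]
Let $S(t,c)$ be the first coordinate of the point of $\tilde K_c$ that maximizes $\ip{\nu(t)}{\cdot}$. This point is the same combination of the maximizers in the two summands, so $S(t,\cdot)$ is affine. The summands are smooth and strictly convex, so $S(t,c)$ increases strictly as $t$ moves away from $0$ in either direction.

We define the \emph{depth} of a direction $t\ne0$ and of a contact point $X$ by
\[
\ell_t(c)=S(t,c)-S(0,c),\qquad D(X)=s(X)-S(0,f(X)).
\]
Each $\ell_t$ is affine and positive on $[\bar c-2\delta,\bar c+2\delta]$. Hence $|\ell_t'|\le\ell_t/\delta$ on $[\bar c-\delta,\bar c]$, and
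\begin{equation}\label{slow}
\ell_t(c_{k+1})\ge\exp(-\delta_k/\delta)\,\ell_t(c_k)\qquad(k\in\K).
\end{equation}
We fix $\eta=1/100$ and $\rho=1.003$, so that $\rho^3\le1+\eta$.

\begin{proposition}[Comparison of depths]\label{prop:comp}
There is an absolute constant $C_0$ such that the following holds with $E(t)=(10^{-5}t^2-C_0\eps/|t|)/\kappa$. If $X$ is a contact point with $f(X)=c$ and $\nabla f(X)=\gamma\nu(t)$, then
\[
\ell_{t/\rho}(c)+E(t)\le D(X)\le\ell_{\rho t}(c)-E(t).
\]
\end{proposition}
\begin{proof}
Let $10^{-3}\le|\xi|\le2\cdot10^{-3}$ and $\nu'=\nu((1+\xi)t)$. We first find a point of $K_c$ beyond $X$ in the direction $\nu'$. Put $Q=\gamma^2t^2/\kappa\le8\delta$ and $\tau=(\xi+\frac23\xi^2)Q$, so that $|\tau|\le T$. Define
\[
X_1=X+(0,\xi\gamma t/\kappa),\qquad X_2=X+\tau V+\frac{|\tau|}T(q-X).
\]
Smoothness gives $f(X_1)\le c+(\xi+\frac12\xi^2)Q$. The point $X_2$ is a convex combination of $X$ and one of $q\pm TV$, so $f(X_2)\le c-\tau+\eps|\tau|$. For small $\eps$, the midpoint $X'$ of $X_1$ and $X_2$ therefore lies in $K_c$. Since $\|\gamma\nu'\|\le2G$ and $\ip{\nu'}{V}=\ip{\nu(t)}{V}$, Proposition \ref{prop:vel} gives
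\[
2\gamma\ip{\nu'}{X'-X}=(1+\xi)\xi Q-\tau+O(\eps|\tau|)\ge\tfrac14\xi^2Q .
\]
Using $\gamma\ge1/8$, we obtain
\begin{equation}\label{bulge}
\sigma(\nu',c)-\ip{\nu'}{X}\ge\frac{\xi^2t^2}{64\kappa}.
\end{equation}

Next we pass from $K_c$ to $\tilde K_c$. Let $\Gamma(\nu)=2\sigma(\nu,\bar c)-\sigma(\nu,\bar c-2\delta)-\sigma(\nu,\bar c+2\delta)\ge0$. The difference between the support functions of $K_c$ and $\tilde K_c$ at $\nu$ is concave in $c$. It vanishes at $\bar c\pm2\delta$ and equals $\Gamma(\nu)/2$ at $\bar c$, so it never exceeds $\Gamma(\nu)$. By \eqref{second} and \eqref{good},
\[
\int_\R\frac{\Gamma(\nu(u))}{(1+u^2)^{3/2}}\,du\le\int_{\|\nu\|=1}\Gamma(\nu)\,d\nu\le\frac{2\eps}\kappa .
\]
By averaging, we can choose $\xi$ in its range, with either prescribed sign, so that $\Gamma(\nu')\le C\eps(t^2+1/|t|)/\kappa$.

Let $\tilde X$ maximize $\ip{\nu'}{\cdot}$ on $\tilde K_c$. We have $\nu'=(1+\xi)\nu(t)+(\xi,0)$, and $\ip{\nu(t)}{\tilde X-X}\le0$ because $\tilde X\in K_c$. With \eqref{bulge}, this gives
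\[
\xi\big(\ell_{(1+\xi)t}(c)-D(X)\big)\ge\ip{\nu'}{\tilde X-X}\ge\frac{\xi^2t^2}{64\kappa}-\frac{C\eps}\kappa\Big(t^2+\frac1{|t|}\Big)\ge|\xi|E(t).
\]
Since $1/\rho\le1+\xi\le\rho$, the two signs of $\xi$ give the two inequalities.
\end{proof}

\begin{lemma}\label{lem:order}
Let $k\in\K$ and $Y_k=D(y^k)$. Then
\begin{enumerate}
\item[(i)] $D(x^k)<Y_k$ and $1/(C\kappa)\le Y_k\le3$;
\item[(ii)] $E(t)\ge-\eta Y_k$ whenever $|t|\ge\min(a_k,b_k)$;
\item[(iii)] $\ell_{\varsigma_ka_k/\rho}(c_k)<\ell_{-\varsigma_k\rho b_k}(c_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $D(x^k)<Y_k$ because $A<B$ in \eqref{AB}, and $Y_k\le\operatorname{diam}K_1\le3$. Let $M=\max(a_k,b_k)$, so that $M>1$ and $\min(a_k,b_k)>1/M$. For small $\eps$ we have $E(M)\ge M^2/(C\kappa)$, and $E(t)\ge-C_0\eps M/\kappa\ge-\eta E(M)$ for $|t|\ge1/M$. Proposition \ref{prop:comp}, applied to whichever of $x^k,y^k$ has parameter $\pm M$, gives $Y_k\ge E(M)$. This proves (i) and (ii). Finally $E(a_k)+E(b_k)>0$, so (iii) follows from Proposition \ref{prop:comp} at $x^k$ and $y^k$.
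\end{proof}

\section{Convergence}\label{sec:conv}

\subsection{Global convergence at the accelerated rate}\label{sec:global}

Call an index $k$ with $k,k+1\in\K$ \emph{regular} if $\omega_k>\eta$, and \emph{singular} otherwise. At a singular index the bisection may barely advance, but the depth grows by a large factor.

\begin{lemma}\label{lem:sing}
If $k$ is singular, then $D(x^k)\le\eta Y_k$ and $D(x^{k+1})\ge Y_k/3$.
\end{lemma}
\begin{proof}
Use the notation of \eqref{AB} and put $o=S(0,c_k)-s(p)$. We have $o\ge0$, since $p$ minimizes $s$ on $p+I_k\supset\tilde K_{c_k}$. Now $D(x)=A-o$ and $Y_k=B-o$, so $A\le\eta B$ gives the first claim. Proposition \ref{prop:comp} and Lemma \ref{lem:order}(ii) give $D(x)\ge-\eta Y_k$. Hence $(1-\eta)B\le B-A\le(1+\eta)Y_k$, and $B\le2Y_k$.

The affine function $-S(0,\cdot)$ agrees with the concave function $\sigma(\nu(0),\cdot)$ at $\bar c\pm2\delta$. By Proposition \ref{prop:vel} and \eqref{range}, its slope is at most
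\[
\frac{\sigma(\nu(0),\bar c)-\sigma(\nu(0),\bar c-T)}T\le\frac{s(q+TV)-s(p^j)}T\le\|V\|+\frac{C\eps}G\le2\|V\| .
\]
Write $h=\gamma\nu(-b)$. Convexity, Lemma \ref{lem:median} and \eqref{AB} give
\[
\delta_k\le\ip{h}{y-x^{k+1}}=\frac\zeta2\ip{h}{p-x}=\frac\zeta2\gamma A\Big(1+\frac ba\Big)\le\zeta\gamma\eta B .
\]
Therefore $S(0,c_{k+1})-S(0,c_k)\le3\zeta\eta B$. Since $\zeta\ge1$,
\[
D(x^{k+1})\ge\zeta\Big(\frac{A+B}2-3\eta B\Big)-o\ge\frac{D(x)+Y_k}2-3\eta B\ge\Big(\frac{1-\eta}2-6\eta\Big)Y_k ,
\]
which is at least $Y_k/3$.
\end{proof}

\begin{proposition}\label{prop:count}
A good interval contains at most $C\log^2(2\kappa)$ of the values $c_k$.
\end{proposition}
\begin{proof}
For $k\in\K$, let $u_k=\varsigma_k\rho^i$, where $i$ is the integer with $a_k/\rho^2<\rho^i\le a_k/\rho$. By \eqref{range}, the set $U$ of these numbers has size $|U|\le C\log(2\kappa)$.

Let $k$ be regular. Lemma \ref{lem:bis} gives $|u_{k+1}|\ge\rho a_k$ if $\varsigma_{k+1}=\varsigma_k$, and $|u_{k+1}|\ge\rho b_k$ otherwise. Using the monotonicity of $\ell_t$ in $|t|$, and Lemma \ref{lem:order}(iii) in the second case, we get
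\begin{equation}\label{up}
\ell_{u_{k+1}}(c_k)>\ell_{u_k}(c_k).
\end{equation}
In the same two cases, Proposition \ref{prop:comp} and Lemma \ref{lem:order}(ii) give
\begin{equation}\label{keep}
\ell_{u_{k+1}}(c_k)\ge\min\{D(x^k)+E(a_k),\ (1-\eta)Y_k\}.
\end{equation}

We first count the singular indices. Let $k<l$ be singular, with only regular indices between them. If $l=k+1$, Lemma \ref{lem:sing} gives $\eta Y_l\ge Y_k/3$. Suppose that $l>k+1$. We have $Y_{k+1}>D(x^{k+1})\ge Y_k/3$. We also have $E(a_{k+1})\ge-\eta Y_k$, because $a_{k+1}\ge\min(a_k,b_k)$ by Lemma \ref{lem:bis}. So \eqref{keep} at $k+1$ gives $\ell_{u_{k+2}}(c_{k+1})\ge Y_k/4$. We now apply \eqref{slow} and \eqref{up} alternately. The decrements involved sum to at most $\delta$, so
\[
\frac{Y_k}{4\exp(1)}\le\ell_{u_l}(c_l)\le D(x^l)-E(a_l)\le2\eta Y_l .
\]
In both cases $Y_l\ge4Y_k$. By Lemma \ref{lem:order}(i), the number $N_s$ of singular indices is at most $C\log(2\kappa)$.

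To count the regular indices, define the rank
\[
r(u,c)=\#\{u'\in U:\ell_{u'}(c)<\ell_u(c)\}\in[0,|U|],
\]
and follow it along $(u_k,c_k)\to(u_{k+1},c_k)\to(u_{k+1},c_{k+1})$. The first move raises the rank by at least one if $k$ is regular, by \eqref{up}. It lowers the rank by at most $|U|$ if $k$ is singular. A loss in the second move requires a pair $(u,u')$ for which $\ell_{u'}<\ell_u$ holds at $c_k$ and fails at $c_{k+1}$. The functions are affine and the levels decrease, so each pair does this at most once. Hence there are at most $|U|+|U|N_s+|U|^2$ regular indices.
\end{proof}

\begin{theorem}[Acceleration in the plane]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f\in\mathcal F_{\mu,L}$ be defined on $\R^2$, let $(x^k)$ be generated by ME, and let $N=\lceil C\sqrt\kappa\log^2(2\kappa)\rceil$. Then for every $k\ge1$,
\[
f(x^{k+N})-f(x^*)\le\tfrac12\big(f(x^k)-f(x^*)\big).
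\]
Consequently,
\[
f(x^{k+1})-f(x^*)\le2^{1-k/N}\big(f(x^1)-f(x^*)\big),\qquad\|x^{k+1}-x^*\|^2\le\kappa\,2^{1-k/N}\|x^1-x^*\|^2 .
\]
\end{theorem}
\begin{proof}
Since ME has no memory, it suffices to prove the first claim for $k=1$ under \eqref{norm}. Starting from $[1/2,1]$, repeatedly bisect every interval that is neither good nor shorter than $1/(8\kappa)$. We count the intervals that get bisected.

At most $\sqrt\kappa/\eps$ of them are longer than $\eps/\sqrt\kappa$. Now fix a dyadic length $\delta\in[1/(8\kappa),\eps/\sqrt\kappa]$. Among the dyadic intervals $J$ of this length, a given point lies in at most $6$ of the sets $J^{2\delta}$ and in at most $4G/\eps$ of the sets $J^T$. Since $m$ has mass at most $18$, the number of these intervals that violate \eqref{good} is at most
\[
\frac{108\,\kappa\delta}\eps+\frac{72\,G^2}{\eps^2}\le\frac{C\kappa\delta}{\eps^2}.
\]
The sum over the dyadic lengths is at most $C\sqrt\kappa/\eps$.

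As $\eps$ is an absolute constant, the final partition has $O(\sqrt\kappa)$ intervals. Each short one contains at most one value $c_k$, by Lemma \ref{lem:step}. Each good one contains $O(\log^2(2\kappa))$ values, by Proposition \ref{prop:count}. So at most $N$ indices satisfy $c_k\ge1/2$, which proves the first claim. The other two follow by induction and from $\frac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac L2\|x-x^*\|^2$.
\end{proof}

\subsection{Local quadratic convergence}

The resemblance to Newton's method returns near a minimizer at which $f$ is more regular. The hypothesis below holds if the Hessian is Lipschitz near $x^*$. In this subsection, constants may depend on $f$.

\begin{theorem}\label{thm:local}
Let $f\in\mathcal F_{\mu,L}$ be defined on $\R^2$, and suppose that $\nabla f(x)=H(x-x^*)+O(\|x-x^*\|^2)$ near $x^*$, with $H$ symmetric positive definite. Then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.
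\end{theorem}
\begin{proof}
Take $x^*=0$, drop the index $k$, and let $r=\|x\|$ be small. Then $\|y\|=O(r)$, and both $\|g\|$ and $\lambda=\|x-y\|$ are of exact order $r$. The equality $f(x)=f(y)$ gives $\ip{Hz}{x-y}=O(r^3)$, that is, $\ip{Hn}{z}=O(r^2)$. Since $g+h=2Hz+O(r^2)$ and $g-h=\lambda Hn+O(r^2)$, we deduce
\[
\ip hn=-\|g\|+O(r^2),\quad w=-2Hz+O(r^2),\quad\lambda Hn=2\|g\|n+w+O(r^2),
\]
where $w=0$ if the gradients are dependent.

It suffices to find a point of norm $O(r^2)$ that is admissible in Step 3. Indeed, then $f(x^{k+1})-f(0)=O(r^4)$, and strong convexity concludes. Fix a large constant $M$. If $\|z\|\le Mr^2$, we take $z$. Otherwise $\ip wz=-2\ip{Hz}z+O(r^2\|z\|)<0$. So the gradients are independent, and $v=-\ip ez$ is positive and $O(r)$. The point $z+vd$ is orthogonal to $e$, so it equals $\alpha n$ for some $\alpha$. Now $\tan\theta=\|w\|/|\ip hn|=\|w\|/\|g\|+O(r)$ is bounded, and
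\[
\lambda\ip{Hn}d=\|w\|-\|g\|\tan\theta+O(r^2)=O(r^2).
\]
Thus $\alpha\ip{Hn}n=\ip{Hn}z+v\ip{Hn}d=O(r^2)$, as required.
\end{proof}

\section{Worst-case examples}\label{sec:ex}

We now show that the exponent $1/2$ in Theorem \ref{thm:main} cannot be lowered. In the example, the level curves are close to equilateral triangles, and each iteration slides along a side from one corner to the next.

We use \cite[Theorem 4]{THG}. For $\mu<L$, finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of some $f\in\mathcal F_{\mu,L}$ if and only if the numbers $B_{ij}=f_i-f_j-\ip{g_j}{x_i-x_j}$ satisfy
\[
B_{ij}\ge\frac{\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L\ip{g_i-g_j}{x_i-x_j}}{2(1-\mu/L)}\qquad\text{for all }i,j.
\]
Since $\ip{g_i-g_j}{x_i-x_j}=B_{ij}+B_{ji}$, for $\kappa\ge2$ it is sufficient that
\begin{equation}\label{interp}
B_{ij}\ge\tfrac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2\qquad\text{for all }i,j.
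\end{equation}

\begin{theorem}[A spiral]\label{thm:low}
For every $\kappa\ge160^2$, there are a function $f\in\mathcal F_{\mu,L}$ on $\R^2$ with $L/\mu=\kappa$ and a point $x^1\ne x^*$ for which ME satisfies
\[
f(x^{k+1})-f(x^*)=\Big(1-\frac{40}{\sqrt\kappa}\Big)^{2k}\big(f(x^1)-f(x^*)\big)\qquad\text{for all }k\ge1 .
\]
\end{theorem}
\begin{proof}
Put $\alpha=40/\sqrt\kappa\le1/4$, $\beta=1-\alpha$, $L=20/\alpha$ and $\mu=\alpha/80$. Let $R$ be the clockwise rotation by $2\pi/3$, and define
\[
\mathbf x_1=(1,-\sqrt3\beta),\quad\mathbf g_1=(1,0),\qquad\mathbf x_2=(2\beta-1,-\sqrt3\beta),\quad\mathbf g_2=-\frac{(1,2\sqrt3)}{4\beta+1}.
\]
We have $R\mathbf g_1=-\frac12(1,\sqrt3)$, $R^2\mathbf g_1=\frac12(-1,\sqrt3)$, $R\mathbf g_2=\frac{(-5,3\sqrt3)}{8\beta+2}$ and $R^2\mathbf g_2=\frac{(7,\sqrt3)}{8\beta+2}$. The inner products are
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccccc}
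&\mathbf g_1&R\mathbf g_1&R^2\mathbf g_1&\mathbf g_2&R\mathbf g_2&R^2\mathbf g_2\\\hline
\mathbf x_1&1&1-\frac{3\alpha}2&<0&1-\frac{2\alpha}{4\beta+1}&<0&\frac{7-3\beta}{8\beta+2}\\
\mathbf x_2&1-2\alpha&1-\frac\alpha2&<0&1&<0&\frac{11\beta-7}{8\beta+2}
\end{array}
\]
and the entries of the last column are at most $3/5$. Hence each of the six pairs $(\mathbf x,\mathbf g)=(R^i\mathbf x_l,R^i\mathbf g_l)$ satisfies $\ip{\mathbf g}{\mathbf x}=1$, while $\ip{\mathbf g'}{\mathbf x}\le1-2\alpha/5$ for any other pair $(\mathbf x',\mathbf g')$. Also $\|\mathbf x\|\le2$ and $\|\mathbf g\|\le1$.

Consider all triples $(r\mathbf x,r\mathbf g,r^2/2)$ with $r\ge0$. For two of them, the left side of \eqref{interp} is
\[
B=\tfrac12(r-r')^2+rr'\big(1-\ip{\mathbf g'}{\mathbf x}\big).
\]
Put $\Lambda=r+r'$ if the pairs differ and $\Lambda=|r-r'|$ if they agree. Then $B\ge\alpha\Lambda^2/10$, the gradients differ by at most $\Lambda$, and the points differ by at most $2\Lambda$. As $1/L+4\mu=\alpha/10$, inequality \eqref{interp} holds. We interpolate increasing finite sets of triples that contain $(0,0,0)$ and have dense union, and apply the Arzel\`a--Ascoli theorem to the gradients. This yields $f\in\mathcal F_{\mu,L}$ that interpolates all the triples. In particular $x^*=0$ and $f(0)=0$.

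Start at $x^1=\mathbf x_1$. Then $y^1=\mathbf x_1-2\alpha\mathbf g_1=\mathbf x_2$ and $z^1=\beta(1,-\sqrt3)$. Moreover $\tan\theta_1=2\sqrt3$ and $d^1=(-\sqrt3,1)$. The point
\[
z^1+\tfrac{\sqrt3}2\beta(1+\beta)\,d^1=\beta R\mathbf x_1
\]
has gradient $\beta R\mathbf g_1$, which is orthogonal to $d^1$. It is therefore $x^2$. The triples are invariant under scaling and under $R$, so $x^{k+1}=\beta^kR^k\mathbf x_1$ and $f(x^{k+1})=\beta^{2k}/2$.
\end{proof}

\begin{remark}[Strong convexity is needed]\upshape
The function above satisfies $f(x)\ge\max_{i,\,r\ge0}\{r\ip{R^i\mathbf g_1}{x}-r^2/2\}\ge\|x\|^2/8$. It thus has quadratic growth $f(x)\ge\frac{\mu_0}2\|x\|^2$ with $\mu_0=1/4$, and $\beta=1-80\mu_0/L$. So Theorem \ref{thm:main} fails if $\mu$ is replaced by a quadratic growth constant: halving the gap can take order $L/\mu_0$ iterations.
\end{remark}

\begin{remark}[The plane and the half-line are needed]\upshape
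These two limitations follow from known facts. On quadratics, ME is Forsythe's optimum $2$-gradient method \cite{For,BC}. For the Hessian $\mathrm{diag}(\mu,\frac{\mu+L}2,L)$, it maps the gradient $(1,\pm\sqrt2,1)$ to $\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}(1,\mp\sqrt2,1)$; see \cite[Remark 5.2]{BC}. Halving the gap can therefore take order $\kappa$ iterations in $\R^3$. The variant $x^{k+1}=z^k$ of \cite{ME2} is steepest descent with exact line search on quadratics, so it can take order $\kappa$ iterations in $\R^2$ \cite{dKGT}.
\end{remark}

\section{Conclusion}\label{sec:conc}

In the plane, the worst-case number of ME iterations needed to halve the optimality gap is $\kappa^{1/2+o(1)}$, and the convergence is eventually quadratic when the Hessian is Lipschitz.

Our upper and lower bounds differ by a factor $\log^2\kappa$, which we have not been able to remove. It would also be useful to know how accurately the two one-dimensional searches must be performed for the acceleration to persist.

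\end{document}
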